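# Optimal Horizon-Free and Second-Order Bounds for Model-based RL, and Their Extension Beyond Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning (RL) in time-homogeneous MDPs with total reward in $[0,1]$, given a finite model class $\mathcal P$ of Hellinger eluder dimension $d$. Suppose the policies played in $K$ episodes of horizon $H$ have total return variance at most $W$. Under mild conditions on $d$ and $|\mathcal P|$, we show that the minimax regret is, up to universal constants,
$$\sqrt{dL\Lambda W}+dL\Lambda,\qquad L=\log|\mathcal P|,\quad \Lambda=\log\Big(e+\frac{KH}{W+dL}\Big).$$
This lowers the horizon dependence in the main online theorem of Wang [1] from $\log^2H$ to $\log H$, and shows that the remaining logarithm is necessary. We also remove the realizability assumption of that theorem. One algorithm attains the optimal rate and adapts to an unknown amount of misspecification. Its extra regret is again second-order and nearly horizon-free, and is optimal up to one logarithmic factor.

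## 1 Introduction

A standard approach to online RL keeps the transition models of high likelihood and plans optimistically among them. Wang [1, Chapter 3], based on joint work with Zhou, Lui and Sun [2], analyzed this algorithm under the name O-MBRL. When the true transition lies in $\mathcal P$, its regret is with probability $1-\delta$ at most
$$O\big(\sqrt{d\,\iota\,W}+d\,\iota\big),\qquad \iota=\log(KH|\mathcal P|/\delta)\,\log(KH).\tag{1}$$

This leaves two questions. First, (1) pays $\log^2H$ for the horizon, whereas the offline bound in [1] for finite classes pays nothing. What is the true price online? Second, realizability is essential to (1): an arbitrarily small model error can make the regret of O-MBRL linear (Example 1). Can the guarantee survive without it? Our answer is:

> *A long horizon costs exactly one logarithm, and nearly horizon-free, second-order regret does not require a correct model class.*

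We make three contributions.

1. **A sharper bound.** We replace $\iota$ by $\log(|\mathcal P|/\delta)\,\Lambda$ (Theorem 1). In particular, the worst-case regret is $O(\sqrt{dK\log(|\mathcal P|/\delta)\log(e+H)})$, with no $\log K$ factor. O-MBRL itself attains the new bound with a suitable threshold (Corollary 1).
2. **No realizability.** Theorem 1 holds for every true transition, and the algorithm is not told the distance $\varepsilon$ from the truth to the class. The extra regret scales with the variances, so it is quadratic in $\varepsilon$ for deterministic systems. The theorem also bounds the suboptimality of every single episode.
3. **A matching lower bound.** The realizable rate is optimal up to constants, jointly in $d,|\mathcal P|,K,H,W$. The terms in $\varepsilon$ are optimal up to one logarithm (Theorem 2).

## 2 Related Work

**Horizon-free and second-order bounds.** For tabular MDPs the horizon can be removed entirely [4, 5]. With general function approximation, [1, 2] and [3] obtain variance-dependent bounds that are polylogarithmic in $H$ and assume realizability. The closest lower bound is $\Omega(\sqrt{dW}+d)$, proved by Jia et al. [6] for contextual bandits. It contains neither $\log|\mathcal P|$ nor $H$.

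**Misspecification.** Ye et al. [7] study corrupted transitions under bounded likelihood ratios, and Li and Yang [8] study locally misspecified models. Their bounds are polynomial in $H$ and are not second-order. In linear bandits, elimination adapts to unknown misspecification and amplifies it by $\sqrt d$ [9]. Errors proportional to the gap are studied in [10, 20], and per-episode guarantees in [11].

**Borrowed tools.** Lemma 1 is a variant of the mean-to-variance inequality of [12], which we apply to whole trajectories as in [13]. Lemma 2 is a discrete form of classical Hellinger-process inequalities [14]; see also [19]. The bucket argument in Lemma 3 comes from [15, 16]. Our test statistic is that of Suresh [17], a relative of $\rho$-estimation [18]. Playing the most disputed of the plausibly optimal actions appears in [6]. We prove all the versions we use. The main new ingredients are the transfer bound of Lemma 3 and the construction behind Theorem 2.

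## 3 Preliminaries

**Markov decision processes.** The MDP has finite state and action spaces of arbitrary size, horizon $H$, a fixed initial state $s_0$, a known reward $r$, and an unknown time-homogeneous transition $P^\star$. Policies are deterministic and may depend on the step. We write $x_t=(s_t,a_t)$, $\tau=(x_0,\dots,x_{H-1},s_H)$ and $r(\tau)=\sum_{t<H}r(x_t)$.

For a transition $P$, let $P^\pi$ be the law of $\tau$ under $\pi$. Let $V^\pi_P$ and $\mathrm{Var}^\pi_P$ be the mean and variance of $r(\tau)$, and let $\pi_P$ be a fixed optimal policy. For $P^\star$ we write $V^\pi$, $\mathrm{Var}_\pi$ and $\pi^\star$.

**Assumptions.** The learner is given a finite class $\mathcal P$ of transitions. We assume $r(\tau)\in[0,1]$ almost surely under every policy, for $P^\star$ and for each model. When $P^\star\in\mathcal P$, the condition on the models is harmless, since those that violate it can be deleted. We do not assume $P^\star\in\mathcal P$.

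**Online RL.** The learner runs a policy $\pi^k$ in episode $k=1,\dots,K$. Let $\Delta(\pi)=V^{\pi^\star}-V^\pi$ and $\mathrm{Reg}(K)=\sum_k\Delta(\pi^k)$.

**Misspecification.** Let $\mathbb H^2(p\|q)=\frac12\sum(\sqrt p-\sqrt q)^2$ and $h_\pi(P,Q)=\mathbb H^2(P^\pi\|Q^\pi)$. Fix any reference model $\bar P\in\mathcal P$, unknown to the learner, and put
$$\varepsilon_\pi^2=h_\pi(P^\star,\bar P),\qquad \varepsilon=\max_\pi\varepsilon_\pi,\qquad \bar\pi=\pi_{\bar P},\qquad v=\mathrm{Var}_{\pi^\star}+\mathrm{Var}_{\bar\pi}.$$
In the realizable case we take $\bar P=P^\star$, so $\varepsilon=0$.

**Additional notations.** The symbols $\lesssim$ and $\asymp$ hide universal constants only. Let $\xi(z)=z\log(e+H/z)$, with $\xi(0)=0$. This function is increasing, and $\xi(cz)\le c\,\xi(z)$ for $c\ge1$.

**Lemma 1.** *Let $h=\mathbb H^2(p\|q)$.*

*(i) If $|f|\le1$, then $|\mathbb E_pf-\mathbb E_qf|\le\sqrt{8h\,\mathbb E_qf^2}+2h$.*

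*(ii) If $0\le f\le1$, then $\mathbb E_pf\le2\,\mathbb E_qf+4h$.*

*Proof.* For (i), write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and use Cauchy–Schwarz. For (ii), use $p\le2q+2(\sqrt p-\sqrt q)^2$. ∎

Applying (i) to $r(\tau)-V_Q^\pi$ and (ii) to its square gives
$$|V_P^\pi-V_Q^\pi|\le\sqrt{8\,\mathrm{Var}_Q^\pi\,h_\pi(P,Q)}+2h_\pi(P,Q),\qquad \mathrm{Var}_P^\pi\le2\,\mathrm{Var}_Q^\pi+4h_\pi(P,Q).\tag{2}$$

## 4 Online Setting

O-MBRL keeps the models whose log-likelihood is within $\beta$ of the maximum, and runs the optimal policy of the most optimistic one. One unexpected transition can break it.

**Example 1.** The initial state has two actions. Each leads to one of two states $u,u'$ with reward 1, or to a state $o$ with reward 0, after which no reward is collected.

- Under $P_1$, action 1 leads to $u$ and action 2 leads to $o$.
- Under $P_2$, action 1 is uniform on $\{u,u',o\}$. Action 2 leads to $u$ with probability $3/4$ and to $o$ otherwise.

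Let $P^\star$ equal $P_1$, except that action 1 leads to $u'$ with a tiny positive probability. Once $u'$ is seen, $P_1$ has zero likelihood. For any finite $\beta$, O-MBRL then plays action 2 forever and loses 1 per episode.

We make two changes. Models are compared by a bounded statistic. In addition, every second episode runs the candidate policy on which the surviving models disagree most.

---

**Algorithm 1: Robust Model-based RL**

**Input:** class $\mathcal P$ and threshold $\beta$. Set $\mathcal P_1=\mathcal P$. For $k=1,2,\dots$:

1. If $k$ is odd, choose $\widehat P^k\in\arg\max_{P\in\mathcal P_k}V_P^{\pi_P}$.
2. If $k$ is even, choose $\widehat P^k\in\arg\max_{P\in\mathcal P_k}\max_{P',P''\in\mathcal P_k}h_{\pi_P}(P',P'')$.
3. Run $\pi^k=\pi_{\widehat P^k}$ and observe $\tau^k$.
4. With $0/0=0$, set
$$T_k(Q,P)=\sum_{i\le k}\frac{Q^{\pi^i}(\tau^i)-P^{\pi^i}(\tau^i)}{Q^{\pi^i}(\tau^i)+P^{\pi^i}(\tau^i)}.$$
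5. Set $\mathcal P_{k+1}=\{P\in\mathcal P_k:\max_{Q\in\mathcal P}T_k(Q,P)\le\beta\}$. If this set is empty, set $\mathcal P_{k+1}=\mathcal P_k$ instead.

---

The algorithm plans once in each model. It does not need $K$, $\varepsilon$, the variances, or the dimension defined next.

**Definition 1 ($\ell_1$ eluder dimension [16]).** For a class $\Psi$ of nonnegative functions, $\mathrm{DE}_1(\Psi,\alpha)$ is the largest $n$ for which there exist $\alpha'\ge\alpha$, points $x^1,\dots,x^n$ and witnesses $g_1,\dots,g_n\in\Psi$ with
$$\sum_{l<i}g_i(x^l)\le\alpha'<g_i(x^i)\qquad\text{for all }i.$$

For a transition $Q$, let $\Psi_Q=\{x\mapsto\mathbb H^2(Q(x)\|P(x)):P\in\mathcal P\}$. The dimension in (1) is $\mathrm{DE}_1(\Psi_{P^\star},1/(KH))$. We may center at either $P^\star$ or $\bar P$, so let
$$d\ge\max\Big\{1,\ \min_{Q\in\{P^\star,\bar P\}}\mathrm{DE}_1\big(\Psi_Q,\tfrac1{KH}\big)\Big\}.$$
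Define
$$L=\log\frac{e|\mathcal P|}{\delta},\qquad \Lambda=\log\Big(e+\frac{KH}{W+dL}\Big),\qquad \mathcal R(W)=\sqrt{dL\Lambda W}+dL\Lambda .$$

**Theorem 1 (Main theorem).** *Let $\delta\in(0,1)$ and $\beta=27L$. With probability at least $1-\delta$, Algorithm 1 satisfies, for every $W\ge\sum_{k\le K}\mathrm{Var}_{\pi^k}$,*
$$\mathrm{Reg}(K)\lesssim\mathcal R(W)+\sqrt{(W+Kv)\,K\,\xi(d\varepsilon^2)}+K\,\xi(d\varepsilon^2).\tag{3}$$
*On the same event, every episode $k\le K$ satisfies*
$$\Delta(\pi^k)\lesssim\sqrt{(\mathrm{Var}_{\pi^k}+v)\,\xi_k}+\xi_k,\qquad \xi_k=\xi\big(dL/k+d\varepsilon^2\big).\tag{4}$$

When $\varepsilon=0$, (3) is (1) with $L\Lambda$ in place of $\iota$, for the same dimension and the same variance measure. Since $\mathrm{Var}_\pi\le V^\pi$, the choice $W=KV^{\pi^\star}$ gives a first-order bound.

**Deterministic transitions.** If $P^\star$ is deterministic, we may take $W=v=0$. The regret is then of order at most $dL\log(e+KH/(dL))+Kd\varepsilon^2\log(e+H/(d\varepsilon^2))$.

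**The original algorithm.** Under realizability, our analysis also applies to optimistic maximum likelihood.

**Corollary 1.** *If $P^\star\in\mathcal P$, then with probability at least $1-\delta$, O-MBRL with $\beta=2L$ has regret $\lesssim\mathcal R(W)$ for every $W\ge\sum_k\mathrm{Var}_{\pi^k}$.*

**Errors on suboptimal policies.** The realizable rate persists when the model is slightly wrong about every suboptimal policy.

**Corollary 2.** *There is a universal $c>0$ with the following property. If $\varepsilon_\pi^2\le c\,\Delta(\pi)^2/(d\log(e+KH))$ for all $\pi$, then (3) improves to $\mathrm{Reg}(K)\lesssim\mathcal R(W)$.*

**Infinite classes.** Robustness lets us use an ordinary Hellinger cover. The corresponding result in [1] uses brackets whose width shrinks with the number of states.

**Corollary 3.** *Let $\mathcal P$ be any class containing $P^\star$, and let $d$ be centered at $P^\star$. Let $\mathcal P'\subseteq\mathcal P$ be a finite set such that each $P\in\mathcal P$ has some $P'\in\mathcal P'$ with $\max_x\mathbb H^2(P(x)\|P'(x))\le1/(K^2H)$. With probability at least $1-\delta$, Algorithm 1 run on $\mathcal P'$ has regret $\lesssim\mathcal R(W)$, where $L=\log(e|\mathcal P'|/\delta)$.*

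### 4.1 Proof Sketch of Theorem 1

For the first $n_0\approx L/\varepsilon^2$ episodes, the misspecification is too small to affect the tests. Thus $\bar P$ survives, and every survivor has total trajectory-level Hellinger error $O(L)$ on the past policies.

We must turn this past error into error on the next policy. The difficulty is that an episode visits $H$ state-action pairs before any update. In the analysis, we draw fresh trajectories, keep each with probability about $1/L$, and cut each one when its accumulated error reaches 1. The remaining pairs form an ordinary eluder sequence with a constant budget. Each dyadic scale of one-step error then costs $O(dL)$.

Scales below $dL/(KH)$ are negligible. Scales above $dL/W$ are visited so rarely that a total variation bound suffices for them. Only $O(\Lambda)$ scales lie in between, which gives $\mathcal R(W)$.

After episode $n_0$ the tests may discard $\bar P$. By then, the even episodes have made the optimal policy of every surviving model nearly optimal in the true MDP. The version spaces are nested, so later eliminations cannot undo this.

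## 5 Lower Bound

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $H\ge4$, $1\le W\le K$, $\varepsilon\in[0,1]$, and*
$$d\ge C\log\log(KH),\qquad N\ge\big(d\,(1+K\varepsilon^2)\log(KH)\big)^4 .$$
*Define $\Lambda$ and $\mathcal R(W)$ with $L=\log N$. There are a reward and a class $\mathcal P$ with $|\mathcal P|\le N$, and with $\mathrm{DE}_1(\Psi_Q,\alpha)\le d$ for all $Q\in\mathcal P$ and $\alpha>0$, for which the following holds.*

*For every algorithm there is a transition $P^\star$ with $\min_{P\in\mathcal P}\max_\pi h_\pi(P^\star,P)\le\varepsilon^2$ under which, with probability at least $1/2$, both $\sum_k\mathrm{Var}_{\pi^k}\le W$ and*
$$\mathrm{Reg}(K)\ge c\min\Big\{K,\ \mathcal R(W)+\sqrt{WKd\varepsilon^2}+Kd\varepsilon^2\Big\}.$$

For $\varepsilon=0$ and constant $\delta$, Theorems 1 and 2 agree up to universal constants. The hard instances also satisfy $Kv\lesssim W+dL\Lambda+Kd\varepsilon^2$. Hence for $\varepsilon>0$ the two theorems differ only by the logarithm inside $\xi(d\varepsilon^2)$.

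**Remark 1 (The horizon cannot be removed).** Take $\varepsilon=0$, $W=1$, $K=\lceil\log^2H\rceil$, and the smallest admissible $d$ and $N$. Then $d$, $\log|\mathcal P|$ and $\log K$ are all $O(\log\log H)$, yet the regret is $\Omega(\log H)$. So no bound of the form $\mathrm{poly}(d,\log|\mathcal P|,\log K)(1+\sqrt W)$ holds for all finite classes.

## 6 Conclusion and Future Work

We determined the minimax second-order regret of realizable model-based RL in terms of the eluder dimension and the class size. We then attained it with an algorithm that tolerates unknown misspecification.

Three gaps remain. The terms in $\varepsilon$ are tight only up to one logarithm. The lower bound does not cover $d=o(\log\log(KH))$ or very small classes. Finally, Algorithm 1 enumerates the class, so it is not efficient when $|\mathcal P|$ is exponentially large.

# Appendix

Appendix A proves the transfer bound, and Appendix B analyzes the version space. Appendix C proves Theorem 1 and its corollaries. Appendix D proves Theorem 2.

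## A Analysis of the Eluder Dimension

For a function $g$ of state-action pairs, write $g(\tau)=\sum_{t<H}g(x_t)$.

**Lemma 2.** *Let $P,Q$ be transitions, $g(x)=\mathbb H^2(P(x)\|Q(x))$, and $\mu=\mathbb E_{Q^\pi}\min\{1,g(\tau)\}$. Then*
$$\mu/10\le h_\pi(P,Q)\le\min\{15\mu,\ H\max_xg(x)\}.$$

*Proof.* Write $h=h_\pi(P,Q)$ and $g_t=g(x_t)$. Under $Q^\pi$, define
$$Z_t=\prod_{i<t}\sqrt{P(s_{i+1}|x_i)/Q(s_{i+1}|x_i)}.$$
Given the history up to $x_t$, the mean of $Z_{t+1}$ is $Z_t(1-g_t)$. For a stopping time $T\le H$, the squared Hellinger distance between the two laws of the stopped trajectory is therefore
$$h_T=1-\mathbb E_QZ_T=\mathbb E_Q\sum_{t<T}Z_tg_t .$$
Since $\mathbb E_QZ_t\le1$, we get $h\le H\max g$.

*Lower bound.* The process $(1-Z_t)_+^2$ is a submartingale with final mean at most $2h$. By Doob's inequality, the event $\min_tZ_t<1/2$ has probability at most $8h$. Off this event, $g(\tau)\le2\sum_tZ_tg_t$. Hence $\mu\le8h+2h$.

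*Upper bound.* Let $T$ be the first $t<H$ with $\sum_{i\le t}g_i>1/4$, and let $T=H$ if there is none. Put $G=\sum_{t<T}g_t\le\min\{g(\tau),1/4\}$.

We have $Z_t\le(1+Z_t^2)/2$. Also $\mathbb E_Q[Z_t^2f]\le\mathbb E_Pf$ for any $f\ge0$ determined by the history up to $x_t$. Applying Lemma 1(ii) to $4G$ under the stopped laws gives
$$h_T\le\tfrac12(\mathbb E_QG+\mathbb E_PG)\le\tfrac32\mathbb E_QG+\tfrac12h_T .$$
So $h_T\le3\mu$. In the same way,
$$h-h_T\le\mathbb E_Q[Z_T\mathbf 1\{T<H\}]\le\tfrac12\big(Q^\pi(T<H)+P^\pi(T<H)\big)\le\tfrac32Q^\pi(T<H)+2h_T .$$
Since $Q^\pi(T<H)\le4\mu$, we conclude that $h\le15\mu$. ∎

The next lemma is deterministic, so it applies to any realized sequence of policies and models.

**Lemma 3 (Transfer bound).** *Let $Q$ be a transition with $\mathrm{DE}_1(\Psi_Q,1/(KH))\le d$. Let $d,B\ge1$ and $n\le K$. Suppose policies $\pi_1,\dots,\pi_n$ and models $P_1,\dots,P_n\in\mathcal P$ satisfy $\sum_{i<k}h_{\pi_i}(P_k,Q)\le B$ for all $k$. Then:*

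*(a) $\sum_kh_{\pi_k}(P_k,Q)\lesssim dB\log(e+nH/(dB))$.*

*(b) If $U>0$ and $U\ge\sum_k\mathrm{Var}_Q^{\pi_k}$, then with $\lambda=\log(e+nH/U)$,*
$$\sum_k|V_{P_k}^{\pi_k}-V_Q^{\pi_k}|\lesssim\sqrt{dB\lambda U}+dB\lambda .$$

*Proof.* Let $g_k(x)=\mathbb H^2(Q(x)\|P_k(x))$. Consider any $\phi:[0,1]\to[0,1]$ such that, for each $u$, either $\phi(u)=0$ or $\phi(u)\ge u$. Define
$$F(\phi)=\sum_k\mathbb E_{Q^{\pi_k}}\min\Big\{1,\sum_{t<H}\phi(g_k(x_t))\Big\}.$$

**Step 1: thinning and cutting.** Draw independent trajectories $\tau_k\sim Q^{\pi_k}$. Independently mark each index with probability $p=1/(20B)$. Call $k$ *clean* if it is marked and
$$\sum_{i<k,\ i\text{ marked}}\min\{1,g_k(\tau_i)\}<1 .$$
By Lemma 2, this sum has mean at most $10pB=1/2$. So $k$ is clean with probability at least $p/2$, and this event is independent of $\tau_k$. For a clean $k$, no term in the sum is truncated.

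For each clean $k$, list in order the pairs $x$ of $\tau_k$ with $\phi(g_k(x))>0$. Stop just after the running sum of $\phi(g_k(x))$ reaches 1, or at the end of the trajectory. Concatenate these lists into $y_1,\dots,y_M$. Put $f_l=g_k$ when $y_l$ comes from $\tau_k$, and put $u_l=f_l(y_l)$. Then
$$\sum_{l'<l}f_l(y_{l'})\le2,\qquad \mathbb EM\le pnH,\qquad F(\phi)\le40B\,\mathbb E\sum_l\phi(u_l).\tag{5}$$
In the first inequality, earlier lists contribute less than 1 because $k$ is clean. The current list contributes less than 1 because $g_k\le\phi(g_k)$ on it.

**Step 2: counting.** We claim that
$$\#\{l:u_l>u\}\le3d/u\qquad\text{for all }u\ge1/(KH).\tag{6}$$
We may assume $u\le1$. Take $\lfloor2/u\rfloor+1$ empty buckets and process the indices with $u_l>u$ in order. By (5), some bucket has total $f_l$-value at most $u$. Put $y_l$ in that bucket. Each bucket is then a sequence as in Definition 1 with threshold $u$, so it has at most $d$ elements. This proves (6).

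**Step 3: small and large errors.** Put $\alpha=dB/(nH)\ge1/(KH)$. For $a>0$, let
$$\phi_1(u)=u\,\mathbf 1\{u\le a\},\qquad \phi_2(u)=\sqrt u\,\mathbf 1\{u>a\}.$$
We have $\phi_1(u)\le\alpha+\int_\alpha^{\max\{a,\alpha\}}\mathbf 1\{u>z\}\,dz$. So (5) and (6) give
$$F(\phi_1)\le40B\big(\alpha pnH+3d\log\max\{1,a/\alpha\}\big)\lesssim dB\log(e+a/\alpha).\tag{7}$$
Taking $a=1$ and applying Lemma 2 proves (a).

Similarly, $\phi_2(u)=\sqrt a\,\mathbf 1\{u>a\}+\int_a^\infty\mathbf 1\{u>z\}\frac{dz}{2\sqrt z}$. For $a\ge\alpha$ this gives
$$F(\phi_2)\le240\,dB/\sqrt a .\tag{8}$$

**Step 4: values.** Take $a=\max\{dB/U,\alpha\}$. Then $F(\phi_1)\lesssim dB\lambda$ and $F(\phi_2)\lesssim\sqrt{dBU}$.

Let $P_k'$ equal $P_k$ where $g_k\le a$, and equal $Q$ elsewhere. Define values under $P_k'$ using the return clipped to $[0,1]$. Clipping changes nothing under $P_k$ or $Q$.

Let $z_k=h_{\pi_k}(P_k',Q)$. Lemma 2 gives $\sum_kz_k\le15F(\phi_1)$. By (2) and Cauchy–Schwarz,
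$$\sum_k|V_{P_k'}^{\pi_k}-V_Q^{\pi_k}|\lesssim\sqrt{dB\lambda U}+dB\lambda .$$

It remains to compare $P_k$ with $P_k'$. Their total variation distance at $x$ is at most $\sqrt2\,\phi_2(g_k(x))$. Couple their trajectories maximally at each step, and let $Y=\min\{1,\sum_t\phi_2(g_k(x_t))\}$ along the $P_k'$-trajectory.

The trajectories separate at a step where the running sum is still at most 1 with probability at most $\sqrt2\,\mathbb E_{P_k'}Y$. The running sum ever exceeds 1 with probability at most $\mathbb E_{P_k'}Y$. By Lemma 1(ii),
$$|V_{P_k}^{\pi_k}-V_{P_k'}^{\pi_k}|\le3\,\mathbb E_{P_k'}Y\le6\,\mathbb E_QY+12z_k .$$
The sum over $k$ is at most $6F(\phi_2)+180F(\phi_1)$, which proves (b). ∎

## B The Version Space

Call an index $n$ *regular* if $\sum_{i<n}\varepsilon_{\pi^i}^2\le L$. The regular indices form an initial segment containing 1.

**Lemma 4.** *With probability at least $1-\delta$, the following holds for every regular $n$. We have $\bar P\in\mathcal P_n$, and*
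$$\sum_{i<n}h_{\pi^i}(P,Q)\le434L\qquad\text{for all }P\in\mathcal P_n,\ Q\in\{\bar P,P^\star\}.$$

*Proof.* Fix $P$ and $\pi$. Put $q=\bar P^\pi$, $p=P^\pi$ and $\psi=(q-p)/(q+p)$. Let
$$D=\sum\frac{(q-p)^2}{q+p}\ge2h_\pi(P,\bar P).$$
Then $\mathbb E_q\psi=D/2$ and $\mathbb E_q\psi^2\le D$. Under the true trajectory law, Lemma 1 gives
$$\mathbb E\psi\ge D/2-\sqrt{8D\varepsilon_\pi^2}-2\varepsilon_\pi^2\ge D/4-10\varepsilon_\pi^2,\qquad \mathbb E\psi^2\le2D+4\varepsilon_\pi^2 .$$
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-\psi/16}\le\exp\Big(-\tfrac1{16}\big(\tfrac14h_\pi(P,\bar P)-11\varepsilon_\pi^2\big)\Big).$$
Apply Ville's inequality to the resulting supermartingale, and take a union bound over $P$. With probability at least $1-\delta$, for all $P$ and $n$,
$$T_{n-1}(\bar P,P)\ge\tfrac14\sum_{i<n}h_{\pi^i}(P,\bar P)-11\sum_{i<n}\varepsilon_{\pi^i}^2-16L .\tag{9}$$

For regular $n$, this gives $T_{n-1}(P,\bar P)=-T_{n-1}(\bar P,P)\le27L$ for every $P$. By induction, $\bar P\in\mathcal P_n$ and the fallback in line 5 has not been used.

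Hence every $P\in\mathcal P_n$ has $T_{n-1}(\bar P,P)\le27L$. Then (9) gives $\sum_{i<n}h_{\pi^i}(P,\bar P)\le216L$. The case $Q=P^\star$ follows from $h_\pi(P,P^\star)\le2h_\pi(P,\bar P)+2\varepsilon_\pi^2$. ∎

## C Detailed Proofs for the Online Setting

### C.1 Proof of Theorem 1

Work on the event of Lemma 4. Let $B=434L$, and let $Q\in\{P^\star,\bar P\}$ be a center with dimension at most $d$. Write $\mathrm{err}(\pi,P)=|V_P^\pi-V^\pi|$. In Steps 1–3, $n\le K$ is any regular index.

**Step 1: the disagreement shrinks.** Define
$$w_k=\max_{P,P',P''\in\mathcal P_k}h_{\pi_P}(P',P'').$$
This sequence is nonincreasing. For even $k$, line 2 and the triangle inequality give a model $P\in\mathcal P_k$ with $w_k\le4h_{\pi^k}(P,Q)$. By Lemma 4, we may apply Lemma 3(a) to the even episodes up to $n$. Therefore
$$nw_n\le\sum_{k\le n}w_k\le1+2\sum_{k\le n,\ k\text{ even}}w_k\lesssim dL\log\Big(e+\frac{nH}{dL}\Big).\tag{10}$$
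In particular, $w_n\lesssim\xi(dL/n)$.

**Step 2: every survivor has a good policy.** Let $P\in\mathcal P_n$. Since $V_{\bar P}^{\pi^\star}\le V_{\bar P}^{\bar\pi}$ and $V_P^{\bar\pi}\le V_P^{\pi_P}$,
$$\Delta(\pi_P)\le\mathrm{err}(\pi^\star,\bar P)+\mathrm{err}(\bar\pi,\bar P)+\mathrm{err}(\bar\pi,P)+\mathrm{err}(\pi_P,P).$$
Because $\bar P\in\mathcal P_n$, we have $h_\pi(P,P^\star)\le2w_n+2\varepsilon_\pi^2$ for $\pi\in\{\bar\pi,\pi_P\}$. By (2),
$$\Delta(\pi_P)\lesssim\sqrt{(\mathrm{Var}_{\pi_P}+v)\,z}+z,\qquad z=w_n+\varepsilon_{\pi^\star}^2+\varepsilon_{\bar\pi}^2+\varepsilon_{\pi_P}^2 .\tag{11}$$

**Step 3: regret up to episode $n$.** For odd $k\le n$, optimism gives $V_{\bar P}^{\pi^\star}\le V_{\widehat P^k}^{\pi^k}$. Hence
$$\Delta(\pi^k)\le\mathrm{err}(\pi^\star,\bar P)+\mathrm{err}(\pi^k,\widehat P^k).$$
For even $k$, the policy $\pi^k$ is at least as good as $\pi^{k-1}$ in the model $\widehat P^k$. Hence
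$$\Delta(\pi^k)\le\Delta(\pi^{k-1})+\mathrm{err}(\pi^{k-1},\widehat P^k)+\mathrm{err}(\pi^k,\widehat P^k).$$
Summing,
$$\sum_{k\le n}\Delta(\pi^k)\le n\,\mathrm{err}(\pi^\star,\bar P)+2\sum_{k\le n}\mathrm{err}(\pi^k,\widehat P^k)+\sum_{k\le n,\ k\text{ even}}\mathrm{err}(\pi^{k-1},\widehat P^k).$$

By Lemma 4, the policy–model sequences in both sums satisfy the hypothesis of Lemma 3. Also $\sum_{k\le n}\varepsilon_{\pi^k}^2\le L+1\le2L$, so (2) gives
$$\sum_{k\le n}\mathrm{Var}_Q^{\pi^k}\le2W+8L,\qquad \sum_{k\le n}|V_Q^{\pi^k}-V^{\pi^k}|\le4\sqrt{WL}+4L .$$
Apply Lemma 3(b) with $U=8(W+dL)$, for which $\lambda\le\Lambda$. We obtain
$$\sum_{k\le n}\Delta(\pi^k)\lesssim\mathcal R(W)+n\,\mathrm{err}(\pi^\star,\bar P).\tag{12}$$

**Step 4: all episodes.** Let $n_0=\min\{K,\lfloor L/\varepsilon^2\rfloor+1\}$, with $n_0=K$ if $\varepsilon=0$. This index is regular. If $n_0<K$, then $L/n_0\le\varepsilon^2$.

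For $k\le K$, take $n=\min\{k,n_0\}$. Then $\widehat P^k\in\mathcal P_k\subseteq\mathcal P_n$, so (10) and (11) prove (4).

For $k>n_0$ we have $\xi_k\le2\xi(d\varepsilon^2)$. By (4) and Cauchy–Schwarz, these episodes contribute at most a constant times the last two terms of (3). The first $n_0$ episodes are covered by (12), since $K\,\mathrm{err}(\pi^\star,\bar P)\le K(\sqrt{8v}\,\varepsilon+2\varepsilon^2)$. This proves (3). ∎

### C.2 Proof of Corollary 1

Let $\ell_n(P)$ be the log-likelihood of the first $n$ episodes. For each $P$, the process
$$\exp\Big(\tfrac12\big(\ell_n(P)-\ell_n(P^\star)\big)+\sum_{i\le n}h_{\pi^i}(P,P^\star)\Big)$$
is a nonnegative supermartingale started at 1. With probability at least $1-\delta$, its exponent is at most $L$ for all $P$ and $n$.

On this event, $\ell_n(P^\star)$ is within $2L$ of the maximum log-likelihood. Every model within $2L$ of the maximum satisfies $\sum_{i\le n}h_{\pi^i}(P,P^\star)\le2L$. Optimism gives $\Delta(\pi^k)\le\mathrm{err}(\pi^k,\widehat P^k)$. Now apply Lemma 3(b) with $Q=P^\star$, $B=2L$ and $U=W+dL$. ∎

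### C.3 Proof of Corollary 2

Put $\rho=c/(d\log(e+KH))$. The hypothesis gives $\varepsilon_{\pi^\star}=0$. Hence $\Delta(\bar\pi)\le\mathrm{err}(\bar\pi,\bar P)\lesssim\varepsilon_{\bar\pi}\le\sqrt\rho\,\Delta(\bar\pi)$. For small $c$, this forces $\varepsilon_{\bar\pi}=0$.

Suppose $n<K$ is regular. For $k\le n$, (11) gives $\varepsilon_{\pi^k}^2\le\rho\,\Delta(\pi^k)^2\lesssim\rho(w_k+\varepsilon_{\pi^k}^2)$. For small $c$, it follows that $\varepsilon_{\pi^k}^2\lesssim\rho w_k$.

By (10), $\sum_{k\le n}\varepsilon_{\pi^k}^2\lesssim cL$. So $n+1$ is regular if $c$ is small enough. By induction $K$ is regular, and (12) applies with $\mathrm{err}(\pi^\star,\bar P)=0$. ∎

### C.4 Proof of Corollary 3

Let $\bar P\in\mathcal P'$ cover $P^\star$. Lemma 2 gives $\varepsilon\le1/K$. Thus $K$ is regular and $K\,\mathrm{err}(\pi^\star,\bar P)\lesssim1$. Passing to a subclass does not increase the dimension centered at $P^\star$, so (12) gives the claim. ∎

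## D Proof of Theorem 2

We build a bandit problem with one good arm among many. Each arm is a corridor, and the corridors have $J$ geometrically spaced lengths. Every corridor also emits a weak signal of the model's identity. The signal is strong enough to keep the eluder dimension small, but too weak to reveal the good arm.

### D.1 Parameters

Let $m=\lfloor d/130\rfloor$ and $\sigma^2=W/(64K)$. We use two settings:

- **(I)** $J=\max\{1,\lfloor\frac12\log_2\frac{KH}{W+dL}\rfloor\}$ and $\eta=\frac1{128}\min\{1,mJL/K\}$. Here $J\asymp\Lambda$.
- **(II)** $J=1$ and $\eta=\frac1{128}\min\{1,m\varepsilon^2\}$, used only when $\varepsilon>0$.

In both settings $J\le\log(KH)$. Put $p=\sigma^2$ and $p'=(\sigma+\sqrt\eta)^2\le1/16$.

Let $b_0$ be the power of two in $(H/4,H/2]$. For $0\le j<J$, let $b_j=2^{-j}b_0$ and $\kappa_j=\eta/b_j$. We have $b_j\ge2p'$. This is clear if $J=1$, and otherwise
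$$p'\le2\sigma^2+2\eta\le\frac{J(W+dL)}{32K}\le\frac{JH}{32\cdot4^J}\le\frac{b_{J-1}}2 .$$

Each *scale* $j$ has $32+\lceil10^4K\eta\rceil$ arms. Let $A$ be the total number of arms. Then
$$A\lesssim J^2d(1+K\varepsilon^2)L\le\sqrt N\log N .$$
Assign $R=\lfloor N/A\rfloor$ model indices to each arm. For large $C$, the number $N\ge d^4$ is large, so $R\ge N^{1/3}$.

For a model index $M$, let $\omega_M(j)=1/m$ if its arm has scale $j$. Otherwise let $\omega_M(j)=1/(mJ)$.

### D.2 The models

The action at $s_0$ selects an arm, and later actions have no effect. An arm of scale $j$ enters its corridor with probability $\min\{1,b_j\}$. Otherwise it moves to an absorbing state with zero reward.

A corridor state records the arm, a position $i\in\{0,\dots,\lceil b_j\rceil\}$, a flag, and one sign $y_M\in\{\pm1\}$ for each model index. On entry, $i=0$, the flag is off, and all signs are $+1$.

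Under model $M$, a step from position $i<\lceil b_j\rceil$ increases $i$ by one and makes the following independent updates.

- A flag that is on stays on. A flag that is off turns on with probability $q/(b_j-iq)$, where $q=p'$ on the arm of $M$ and $q=p$ on all other arms.
- All signs are redrawn independently. The sign $y_M$ has mean $\sqrt{\kappa_j\omega_M(j)}<1$, and the other signs are uniform.

The last position pays reward 1 if the flag is on, and then moves to the absorbing state. All other rewards are zero. The last position is reached by step $H/2+1\le H-1$.

The product of the probabilities that the flag stays off telescopes, so the return of an arm is $\mathrm{Bernoulli}(q)$. Thus the arm of $M$ is optimal under $M$, with gap
$$p'-p\ge\sigma\sqrt\eta+\eta .$$

We need two estimates.

*Signs.* A sign with mean $\mu$ has squared Hellinger distance $1-\frac12(\sqrt{1+\mu}+\sqrt{1-\mu})\in[\mu^2/8,\mu^2/2]$ from a uniform sign.

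*Flags.* All switching probabilities are at most $1/2$. For $u,u'\le1/2$ we have $\mathbb H^2(\mathrm{Ber}(u)\|\mathrm{Ber}(u'))\le(\sqrt u-\sqrt{u'})^2$. On $[0,1/4]$, the map $z\mapsto z/\sqrt{b_j-iz^2}$ has derivative at most $(16/15)^{3/2}b_j^{-1/2}$. So changing $q$ from $p$ to $p'$ costs at most $2\kappa_j$ per step in squared Hellinger distance. It costs at most $2\eta$ for the entrance and flag path of a whole episode.

### D.3 The eluder dimension

Fix models $M\ne M'$, and let $g$ be their one-step squared Hellinger distance. It vanishes except at nonfinal corridor positions. At such a pair $x$ of scale $j$, the two estimates give
$$\tfrac18\kappa_j\max\{\omega_M(j),\omega_{M'}(j)\}\le g(x)\le4\kappa_j .\tag{13}$$
Moreover, $g$ is constant on these pairs if neither model's arm has scale $j$.

Take a sequence as in Definition 1, with any center in $\mathcal P$ and any threshold $\alpha'>0$. Put $\rho_j=\alpha'/\kappa_j$. Consecutive values of $\rho_j$ differ by a factor of 2. By (13), only scales with $\rho_j<4$ occur in the sequence.

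A point whose scale has $\rho_j<1/(8mJ)$ has value above $\alpha'$ under every nonzero witness. Such a point must be last in the sequence.

At most $\log_2(32mJ)+1$ scales remain. For each of them, consider its last point in the sequence and the witness of that point. If the witness is constant on the scale, the sequence has no earlier point of that scale. Otherwise the witness is at least $\kappa_j/(8m)$ throughout the scale, so there are at most $8m\rho_j$ earlier points.

The values $\rho_j<4$ sum to less than 8. So the length of the sequence is at most
$$2+\log_2(32mJ)+64m\le65m+\log_2J+7\le d$$
when $C$ is large.

### D.4 The good arm is not found

Let $\mathbb P_0$ be the law of the interaction when $q=p$ on all arms and all signs are uniform. Put $T=16K/A$, so that $T\le K/2$ and $\eta T\le16\cdot10^{-4}$.

Let $E_a$ be the event that arm $a$ is played at most $T$ times and its scale is played at most $16K/J$ times. Averaging Markov's inequality over the arms gives an arm $a$ with $\mathbb P_0(E_a)\ge7/8$. Fix this arm.

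**Raising the mean of arm $a$.** Fix the law of the signs. We claim that changing $q$ from $p$ to $p'$ on arm $a$ changes the probability of $E_a$ by at most $1/8$.

Draw in advance the entrances and flag paths of the first $\lfloor T\rfloor$ plays of $a$. The event $E_a$ is determined by these and by independent randomness whose law does not change. The two laws of these paths have total variation distance at most $\sqrt{4\eta T}\le1/8$, which proves the claim.

**Setting (II).** Let $P^\star$ have uniform signs, with $q=p'$ on arm $a$ and $q=p$ elsewhere. Then $E_a$ has probability at least $3/4$. Any model $M$ assigned to $a$ differs from $P^\star$ only in the sign $y_M$. Hence $\max_\pi h_\pi(P^\star,M)\le\eta/(2m)\le\varepsilon^2$.

**Setting (I).** We use the second-moment method. For a model $M$ assigned to $a$, let $\mathbb P_M'$ be the law of the interaction with the signs of $M$ and with $q=p$ on all arms.

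Consider a modified process whose bias is switched off from the first episode in which the play count of the scale of $a$ exceeds $16K/J$. Let $Z_M$ be its likelihood ratio with respect to $\mathbb P_0$. Then $\mathbb P_M'(E_a)=\mathbb E_0[Z_M\mathbf 1_{E_a}]$.

Distinct models bias distinct signs, so $\mathbb E_0[Z_MZ_{M'}]=1$ for $M\ne M'$. A biased episode at scale $j$ multiplies $Z_M^2$, in conditional mean, by $(1+\kappa_j\omega_M(j))^{b_j}$ if $b_j\ge1$, and by $1+\eta\,\omega_M(j)$ if $b_j<1$. Both factors are at most $e^{\eta\omega_M(j)}$. Therefore
$$\mathbb E_0Z_M^2\le\exp\Big(\eta\Big(\frac{16K}{mJ}+\frac K{mJ}\Big)\Big)\le N^{1/4}.$$

The average of the $R$ ratios has mean 1 and variance at most $N^{1/4}/R\le N^{-1/12}\le1/64$. So some $M$ has $\mathbb P_M'(E_a)\ge3/4$. Take $P^\star=M$. By the claim above, $E_a$ has probability at least $5/8$.

**Conclusion.** In either setting, on $E_a$ we have
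$$\sum_k\mathrm{Var}_{\pi^k}\le2K\sigma^2+2\eta T\le W,\qquad \mathrm{Reg}(K)\ge\frac K2(\sigma\sqrt\eta+\eta)\gtrsim\sqrt{WK\eta}+K\eta .$$
In setting (I), $K\eta\asymp\min\{K,dL\Lambda\}$. In setting (II), $K\eta\asymp\min\{K,Kd\varepsilon^2\}$. Choosing the setting with the larger $\eta$ proves the theorem.

Finally, with $\bar P=M$, both $\pi^\star$ and $\bar\pi$ play arm $a$. So $Kv\le2Kp'\lesssim W+K\eta$, as stated in Section 5. ∎
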